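\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\dist}{dist}

\title{Why Does the Reach of a Compact Manifold Survive a Linear Bi-Lipschitz Map?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Eftekhari and Wakin on the reach of a manifold under a linear near-isometry. Let $\M\subset\R^n$ be a compact smooth submanifold without boundary, and let $\Phi$ be a nonzero linear map that multiplies every distance between points of $\M$ by at least $l>0$. We show that the reach of $\Phi\M$ is at least $l^2/\|\Phi\|$ times the reach of $\M$. This sharp inequality implies both of their bounds. The proof pulls a normal vector of $\Phi\M$ back to $\M$ with the transpose of $\Phi$. It starts from their definition of reach, in terms of the normal bundle, and uses no prior result about reach.
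\end{abstract}

\noindent {\bf Keywords.} Manifolds, reach, normal bundle, bi-Lipschitz maps, dimensionality reduction.

\medskip

\noindent {\bf AMS Subject Classification.} 53A07, 57R40, 28A75.

\section{Introduction}\label{sec:intro}

Let $\M\subset\R^n$ be a compact smooth submanifold without boundary, and let $\Phi\in\R^{m\times n}$ be a nonzero matrix for which
\begin{equation}\label{eq:lower}
\|\Phi x-\Phi y\|_2\ge l\cdot\|x-y\|_2,\qquad\forall x,y\in\M,
\end{equation}
with $l>0$. Linearity supplies an upper bound of the same kind, so $\Phi$ is \emph{bi-Lipschitz} on $\M$, although it may have a large nullspace. The \emph{reach} $\rch(\M)$ records how long the normal segments of $\M$ can be made before they meet.

Eftekhari and Wakin \cite[Theorem 8]{EW} bounded $\rch(\Phi\M)$ from below by a multiple of $\rch(\M)$ when $m\le n$ and $\Phi$ has rank $m$. They factor $\Phi$ into a projection and a stretch, and give a separate geometric argument for each factor. Their examples suggest that this factorization weakens the bound, which leads us to ask:
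\begin{itemize}
\item \textbf{Question:} Can the reach of $\Phi\M$ be bounded directly from the definition, without factoring $\Phi$?
\end{itemize}
It can, and the outcome is
\[
\rch(\Phi\M)\ge\frac{l^2}{\|\Phi\|}\cdot\rch(\M),
\]
where $\|\Phi\|$ is the spectral norm. The idea is to start on the image. If $w$ is normal to $\Phi\M$ at $\Phi x$, then $v=\Phi^Tw/l^2$ is normal to $\M$ at $x$. One application of \eqref{eq:lower} shows that if $x$ is the unique point of $\M$ nearest to $x+v$, then $\Phi x$ is the unique point of $\Phi\M$ nearest to $\Phi x+w$. Short normal segments from different points of $\Phi\M$ therefore cannot end at the same place.

Section~\ref{sec:concepts} fixes the definitions and Section~\ref{sec:results} states the results. Section~\ref{sec:discussion} compares the argument with earlier work, and Section~\ref{sec:applications} specializes the bound to two common kinds of projection. The proofs are in the appendices; Appendix~\ref{app:main} contains the whole proof of the main theorem.

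\section{Necessary Concepts}\label{sec:concepts}

For $x\in\M$, write $\T_x\M$ for the \emph{tangent subspace} at $x$ and $\N_x\M=(\T_x\M)^\perp$ for the \emph{normal subspace}. The \emph{open normal bundle} of radius $r>0$ is the submanifold
\[
\N^r\M:=\{(x,v)\,:\,x\in\M,\ v\in\N_x\M,\ \|v\|_2<r\}\subset\R^n\times\R^n,
\]
and the \emph{endpoint map} $E(x,v):=x+v$ places it in $\R^n$. We use the same definition of reach as \cite[Definition 1]{EW}.

\begin{definition}\label{def:reach}
\textbf{\emph{(Reach)}} The reach $\rch(\M)$ is the supremum of the radii $r$ for which $E$ is a smooth embedding on $\N^r\M$.
\end{definition}

Two facts from calculus will be used.
\begin{itemize}
\item[(F1)] If $x$ is a point of $\M$ nearest to $z\in\R^n$, then $z-x\in\N_x\M$. To see this, differentiate the squared distance to $z$ along curves through $x$.
\item[(F2)] A smooth map $f$ on a submanifold of Euclidean space that satisfies $\|f(a)-f(b)\|_2\ge c\|a-b\|_2$ for all $a,b$, with $c>0$, is a smooth embedding. Indeed, $f$ has a continuous inverse on its image, and difference quotients along curves show that its derivative is injective.
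\end{itemize}
In particular, \eqref{eq:lower} and (F2) show that $\Phi\M$ is a compact smooth submanifold of $\R^m$ without boundary, with $\T_{\Phi x}\Phi\M=\Phi\,\T_x\M$.

\section{Results}\label{sec:results}

The main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
\textbf{\emph{(Reach under a linear bi-Lipschitz map)}} Let $\M\subset\R^n$ be a compact smooth submanifold without boundary. If a nonzero matrix $\Phi\in\R^{m\times n}$ satisfies \eqref{eq:lower} with $l>0$, then
\[
\rch(\Phi\M)\ge\frac{l^2}{\|\Phi\|}\cdot\rch(\M).
\]
\end{theorem}

Here $\Phi$ need not have full rank, and we require neither $m\le n$ nor $l\le1$. The theorem of Eftekhari and Wakin follows at once.

\begin{corollary}\label{cor:EW}
\textbf{\emph{(Eftekhari and Wakin \cite[Theorem 8]{EW})}} In the setting of Theorem~\ref{thm:main}, suppose that $\Phi$ has rank $m\le n$ and that its nonzero singular values lie in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Then
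\[
\rch(\Phi\M)\ge
\begin{cases}
\dfrac{\sigma_{\min}^2}{\sigma_{\max}}\cdot\rch(\M), & m=n,\\[3ex]
\dfrac{\sigma_{\min}^2\,l^2}{\sigma_{\max}^3}\cdot\rch(\M), & m<n.
\end{cases}
\]
\end{corollary}

Indeed, $\|\Phi\|\le\sigma_{\max}$. When $m=n$, condition \eqref{eq:lower} holds with $\sigma_{\min}$ in place of $l$, and we apply Theorem~\ref{thm:main} with that constant. When $m<n$, we use $l^2/\sigma_{\max}\ge\sigma_{\min}^2l^2/\sigma_{\max}^3$.

Thus Theorem~\ref{thm:main} improves the second bound by a factor of at least $(\sigma_{\max}/\sigma_{\min})^2$. The next result, proved in Appendix~\ref{app:sharp}, shows that its constant is the best possible.

\begin{proposition}\label{prop:sharp}
\textbf{\emph{(Sharpness)}} Let $\Phi\in\R^{m\times n}$ with $n\ge2$, and let $s_1\ge\dots\ge s_n\ge0$ be the square roots of the eigenvalues of $\Phi^T\Phi$. For every $l>0$ with $s_n\le l\le s_2$, there is a unit circle $\M\subset\R^n$ on which \eqref{eq:lower} holds and for which the bound of Theorem~\ref{thm:main} is an equality.
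\end{proposition}

\section{Discussion}\label{sec:discussion}

The behavior of reach under maps was first studied by Federer \cite{Federer}, who defined the reach of a closed set as the largest distance below which nearest points are unique. His Theorem~4.19 already gives the case $m=n$ of Corollary~\ref{cor:EW}. It requires the map to be injective on a neighborhood of the set, so it does not apply when $m<n$.

The proof in \cite{EW} begins with the singular value decomposition of $\Phi$. The projection is treated by a trigonometric construction with several auxiliary points. The stretch carries tangent balls to ellipsoids, whose reach is found from a curvature computation and Blaschke's rolling theorem. Pulling back the normal vector makes all of these steps unnecessary. They are replaced by the single line \eqref{eq:key}.

The shortest other route that we know uses Federer's formula \cite[Theorem 4.18]{Federer} (see also \cite[Theorem 2.2]{Aamari}),
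\begin{equation}\label{eq:federer}
\rch(\M)=\inf_{x\ne y\in\M}\frac{\|y-x\|_2^2}{2\dist(y-x,\T_x\M)}.
\end{equation}
Fefferman, Ivanov, Lassas, and Narayanan \cite[Lemma 3.3]{FILN} apply it to the orthogonal projection of a manifold onto a nearby subspace. Estimating the numerator and denominator of \eqref{eq:federer} for $\Phi\M$ also gives the constant $l^2/\|\Phi\|$, so we claim no priority for that constant. The work in that route lies in \eqref{eq:federer}, which Federer derives from his analysis of the nearest point map \cite[Theorem 4.8]{Federer}, and in identifying his definition of reach with Definition~\ref{def:reach}. Our proof needs neither. By keeping to the normal bundle on both sides of $\Phi$, we obtain all that we need about $\M$ from (F1).

The individual ingredients are classical. Inequality \eqref{eq:ball} is a form of \cite[Theorem 4.8(7)]{Federer}, and adding two copies of such an inequality is the standard way to show that the nearest point map is Lipschitz \cite[Theorem 4.8(8)]{Federer}. Transporting normals by an adjoint is a familiar tool in the theory of prox-regular sets, which includes results on images of such sets; see the survey \cite{CT}. The adjoint is also used for ambient diffeomorphisms in \cite{KLW}, where the radius of the new tangent ball comes from Federer's Theorem~4.19. Our contribution is to assemble these ingredients into a direct and self-contained proof.

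Let us also comment on compactness. The manifolds in \cite{EW} are described as smooth, bounded, and boundary-less, and nearest points on them are taken to exist. We accordingly read that hypothesis as ``compact without boundary.'' The statement is false if $\M$ is allowed not to be closed. For example, the normal lines of the two open segments $(0,1)\times\{0\}$ and $(2,3)\times\{1\}$ never meet, so Definition~\ref{def:reach} would assign infinite reach to their union. The shear $(x_1,x_2)\mapsto(x_1-2x_2,x_2)$ puts one segment directly above the other and lowers this value to $1/2$.

Finally, Theorem~\ref{thm:main} closes the gap in the last example of \cite[Section~4]{EW}. There, a unit circle in $\R^3$, tilted by an angle $\theta$ about the first axis, is mapped by $(x_1,x_2,x_3)\mapsto(2x_1,x_2)$ to an ellipse of reach $(\cos^2\theta)/2$. Since $l=\cos\theta$, $\sigma_{\min}=1$, and $\sigma_{\max}=2$, Corollary~\ref{cor:EW} gives $(\cos^2\theta)/8$, whereas Theorem~\ref{thm:main} gives the exact value.

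\section{Applications in Dimensionality Reduction}\label{sec:applications}

Once a measurement matrix is known to satisfy \eqref{eq:lower}, an upper bound on its norm is all that is needed to control the reach of the image. Its smallest singular value plays no role, so the measurements may be redundant or poorly conditioned.

Consider the two cases discussed in \cite[Section 5]{EW}. If $\Phi$ has orthonormal rows, as in principal component analysis, then $\rch(\Phi\M)\ge l^2\rch(\M)$, in agreement with \cite{EW}. If $\Phi$ has independent Gaussian entries with mean zero and variance $1/m$, then $\|\Phi\|\le2+\sqrt{n/m}$ with probability at least $1-e^{-m/2}$ \cite[Theorem II.13]{DS}. Whenever this event occurs together with \eqref{eq:lower}, we obtain
\[
\rch(\Phi\M)\ge\frac{l^2}{2+\sqrt{n/m}}\cdot\rch(\M).
\]
For $m\ll n$ and $l\approx1$, the factor has the order $\sqrt{m/n}$ found in \cite{EW}. Conditions on $m$ that make \eqref{eq:lower} likely are given in \cite{EWnew}.

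\appendix

\section{Proof of Theorem~\ref{thm:main} \\ (Reach Under a Linear Bi-Lipschitz Map)}\label{app:main}

\paragraph{First step: short normals of $\M$.}
Let $x\in\M$ and $v\in\N_x\M$ with $\|v\|_2<\rch(\M)$. Let $x'$ be any point of $\M$ nearest to $x+v$; one exists by compactness. The vector $v':=x+v-x'$ is no longer than $v$, and it is normal at $x'$ by (F1). Since $E(x',v')=E(x,v)$, Definition~\ref{def:reach} forces $x'=x$. Hence $\|y-x-v\|_2>\|v\|_2$ for every other $y\in\M$. After squaring, this reads
\begin{equation}\label{eq:ball}
2\langle v,y-x\rangle<\|y-x\|_2^2,\qquad\forall y\in\M\setminus\{x\}.
\end{equation}

\paragraph{Second step: pulling back a normal of $\Phi\M$.}
Set $\rho:=l^2\rch(\M)/\|\Phi\|$. Take distinct $x,y\in\M$, write $p=\Phi x$ and $q=\Phi y$, and let $w\in\N_p\Phi\M$ with $\|w\|_2<\rho$. The vector $v:=\Phi^Tw/l^2$ has length less than $\rch(\M)$. It lies in $\N_x\M$, because $\langle\Phi^Tw,\xi\rangle=\langle w,\Phi\xi\rangle=0$ for all $\xi\in\T_x\M$. By \eqref{eq:ball} and \eqref{eq:lower},
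\begin{equation}\label{eq:key}
2\langle w,q-p\rangle=2l^2\langle v,y-x\rangle<l^2\|y-x\|_2^2\le\|q-p\|_2^2.
\end{equation}
That is, $p$ is the unique point of $\Phi\M$ nearest to $p+w$. So $p+w$ determines $(p,w)$, and $E$ is injective on $\N^\rho\Phi\M$.

\paragraph{Third step: the embedding is smooth.}
Given $0<r<\rho$, choose $\lambda\in(0,1)$ with $r/\lambda<\rho$. Let $(p,w),(q,w')\in\N^r\Phi\M$ have endpoints $z,z'$. Applying \eqref{eq:key} to $w/\lambda$ at $p$ and to $w'/\lambda$ at $q$, and adding, gives $\langle w-w',q-p\rangle\le\lambda\|q-p\|_2^2$, which also holds if $p=q$. Therefore
\[
\langle z'-z,q-p\rangle\ge(1-\lambda)\|q-p\|_2^2,
\qquad\text{and so}\qquad
\|q-p\|_2\le\frac{\|z'-z\|_2}{1-\lambda}.
\]
Thus $p$, and with it $w=z-p$, is a Lipschitz function of $z$. By (F2), $E$ is a smooth embedding on $\N^r\Phi\M$. Since $r<\rho$ was arbitrary, $\rch(\Phi\M)\ge\rho$. \qed

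\section{Proof of Proposition~\ref{prop:sharp} \\ (Sharpness)}\label{app:sharp}

Let $a$ be a unit eigenvector of $\Phi^T\Phi$ with eigenvalue $s_1^2$. As $b$ ranges over the unit vectors orthogonal to $a$, the length $\|\Phi b\|_2$ takes every value in $[s_n,s_2]$. Choose $b$ with $\|\Phi b\|_2=l$. Since $\langle\Phi a,\Phi b\rangle=s_1^2\langle a,b\rangle=0$, the map $\Phi$ acts on the plane spanned by $a$ and $b$ as $\mathrm{diag}(s_1,l)$ in orthonormal coordinates.

Let $\M$ be the unit circle in this plane. Then $\rch(\M)=1$, condition \eqref{eq:lower} holds, and $\Phi\M$ is an ellipse with semi-axes $s_1$ and $l$. For $0<t<\pi$, the vectors
\[
w_\pm=-\left(\frac{l^2}{s_1}\cos t,\ \pm l\sin t\right)
\]
are normal to this ellipse at the distinct points $p_\pm=(s_1\cos t,\pm l\sin t)$, and $p_++w_+=p_-+w_-$. Hence $\rch(\Phi\M)\le\|w_\pm\|_2$. Letting $t\to0$ gives $\rch(\Phi\M)\le l^2/s_1=l^2/\|\Phi\|$, and Theorem~\ref{thm:main} gives the reverse inequality. \qed

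\end{document}
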